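\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title[On the invariant Monge problem]{On the invariant Monge problem with additional linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

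\begin{abstract}
We study invariant optimal transport between arbitrary ergodic random fields with finitely many states, indexed by an amenable group. The cost and the additional linear constraints depend on finitely many coordinates. We prove that external randomness can be eliminated exactly. If a plan is generated from a free source by an equivariant map with independent noise, and the target does not have larger entropy, then a deterministic equivariant map has the same target and the same joint distribution on any prescribed finite window. Under the symmetric hypothesis the map can be chosen invertible. This gives a necessary and sufficient condition for existence of a Monge solution. For any number of marginals, and with no hypothesis on the plans, we prove that some optimal plan has entropy equal to the largest entropy of a marginal. As an example, the two phases of the Ising model are isomorphic by a map that never raises a spin.
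\end{abstract}

\maketitle

\section*{Introduction}

Let a countable amenable group $G$ act by shifts on $A_1^G,\dots,A_n^G$, where the sets $A_k$ are finite, and let $\mu_1,\dots,\mu_n$ be ergodic invariant measures. Fix a cost function $c$ and a space of functions $W$, all depending on the coordinates in one finite window $\Lambda\subset G$. Our subject is the problem
$$
\inf\left\{\int c\,d\pi:\ \pi \mbox{ is invariant},\ (\operatorname{Pr}_k)_\#\pi=\mu_k,\ \int w\,d\pi=0\ \ \forall w\in W\right\}.
$$
It belongs to the class introduced by Zaev \cite{Zaev}, who proved an existence criterion, a duality theorem and a necessary monotonicity condition. For two marginals, $W=\{0\}$ and the Hamming cost, its value is Ornstein's $\bar d$-distance.

These results are about plans. The Monge problem asks whether an optimal plan can be concentrated on the graph of a map commuting with $G$. Kolesnikov and Zaev \cite{KZ} raised this question for ergodic measures on $\mathbb R^\infty$ and the quadratic cost, and constructed such maps for a class of Gibbs measures; see also \cite{RS}. In the \textbf{first section} we formulate it for finite alphabets.

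Without a cost and constraints, equivariant maps onto a Bernoulli shift are provided by the theorems of Sinai and Ornstein (see \cite{OW}). Their proofs repeatedly correct a map on small sets of sites, and such a correction can destroy an exact constraint, or optimality. The exact results that we know concern product measures and the constraint $y\le x$. Ball \cite{Ball} and Quas and Soo \cite{QS} constructed monotone factor maps under a strict entropy inequality. Soo \cite{Soo} constructed a monotone isomorphism for two symbols and asked about equal entropies in general. These constructions cut a sequence into independent blocks, which cannot be done for general marginals.

The main result is proved in \textbf{section 2}. Let $X$ be any free ergodic field and let $Y=\Phi(X,U)$ be obtained from it equivariantly with the help of an independent i.i.d.\ noise $U$. If the entropies satisfy $h(Y)\le h(X)$, then for every finite $\Lambda$ there is an equivariant map $\Psi$ with
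$$
\Psi(X)\stackrel{d}{=}Y,\qquad (X,\Psi(X))_\Lambda\stackrel{d}{=}(X,Y)_\Lambda .
$$
If the same holds with $X$ and $Y$ interchanged, $\Psi$ can be taken to be an isomorphism. Thus a Monge solution exists if and only if the entropy inequality holds and some optimal plan can be generated with noise. This is a stationary counterpart of the elimination of randomization by Dvoretzky, Wald and Wolfowitz \cite{DWW}. With the condition on $\Lambda$ omitted, the statement about isomorphisms is essentially Thouvenot's cancellation theorem \cite{Th2}, combined with Austin's weak Pinsker theorem \cite{Austin}. Our proof also relies on Austin's theorem, and on Thouvenot's relative theory \cite{Th1}. Its new element is a chain of automorphisms that changes the plan while keeping both marginals and the local joint distribution exactly. Passing unused randomness from one group of sites to the next is an idea of del Junco \cite{dJ}, also used in \cite{GGP,QS}.

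In \textbf{section 3} we allow any number of marginals and assume nothing about the optimal plans. We prove that there is always an optimal plan with
$$
h(\pi)=\max_k h(\mu_k).
$$
Under this plan one field determines all the others up to zero entropy. The proof is independent of section 2. It combines Kantorovich duality with an intersection lemma in the spirit of Frankl and R\"odl \cite{FR}, which is proved in the Appendix.

In \textbf{section 4} we solve the Monge problem for memoryless channels, for ordered Markov chains, and for the two phases of the Ising model. In \textbf{section 5} we show that Monge solutions can fail to exist even between two sequences of fair coins, and that the finite range of the cost is essential.

\section{Formulation of the problem}

Throughout, $G$ is a countably infinite amenable group with identity $e$; the reader may take $G=\Z^d$. For a finite set $A$ it acts on $A^G$ by $(gx)_f=x_{fg}$. A function is \emph{local} if it depends on finitely many coordinates. We write $\Pi^G(\mu_1,\dots,\mu_n)$ for the set of invariant plans with the given marginals, and $\pi_\Lambda$ for the distribution of the coordinates in $\Lambda$. An invariant measure is \emph{free} if almost every point has trivial stabilizer. For $G=\Z$ every non-atomic ergodic measure is free.

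\begin{definition}
A plan $\pi\in\Pi^G(\mu,\nu)$ is generated by a \emph{randomized map from $\mu$ to $\nu$} if it is the law of $(X,\Phi(X,U))$. Here $X$ has law $\mu$, the field $U=(U_g)_{g\in G}$ is i.i.d., finite-valued and independent of $X$, and $\Phi$ is measurable and commutes with $G$. If $\Phi$ does not depend on $U$, it is a \emph{factor map}. A factor map that is invertible almost everywhere is an \emph{isomorphism}.
\end{definition}

\begin{problem}\label{problem}
Given ergodic measures $\mu_k$ on $A_k^G$, a local function $c$ and a finite-dimensional space $W$ of local functions, minimize $\int c\,d\pi$ over the plans $\pi\in\Pi^G(\mu_1,\dots,\mu_n)$ that vanish on $W$. For $n=2$, a \emph{Monge solution} is a minimizer generated by a factor map from $\mu_1$ to $\mu_2$.
\end{problem}

By compactness a minimizer exists as soon as some plan is admissible \cite{Zaev}. Admissibility and optimality of an invariant plan with the given marginals depend only on $\pi_\Lambda$, for one finite $\Lambda$.

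We use the following language. A \emph{system} is a measure-preserving action of $G$ on a standard probability space $(\Omega,\PP)$; all our systems have finite entropy. A \emph{factor} is an invariant sub-$\sigma$-algebra. A \emph{process} is a family $X_g(\omega)=X_e(g\omega)$ with finitely many values, and the same letter denotes the factor that it generates. A \emph{random set} $S\subset G$ is one whose indicator is a process. The process $X^S$ equals $X$ on $S$ and a blank symbol elsewhere. An \emph{automorphism} is a measure-preserving bijection $\theta$ commuting with $G$. It \emph{fixes} a factor $\cV$ if $f\circ\theta=f$ for all $\cV$-measurable $f$. Null sets are ignored.

A finite set $T\subset G$ is $(F,\delta)$-invariant if $Fg\subset T$ for at least $(1-\delta)|T|$ elements $g\in T$. Limits over finite sets are taken as the sets become more and more invariant. We recall standard properties of entropy (see \cite{KL,WZ}):
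\begin{equation}\label{entropy}
h(X\mid\cV)=\lim_T\frac{H(X_T\mid \cV)}{|T|}=\inf_T\frac{H(X_T\mid \cV)}{|T|}=h(X\vee\cV)-h(\cV).
\end{equation}
In particular, for $\cV\subset\cV'$,
\begin{equation}\label{enlarge}
0\le h(X\mid\cV)-h(X\mid\cV')\le h(\cV')-h(\cV).
\end{equation}
By Fano's inequality, $h(X\mid\cV)$ is continuous in $X$ for the distance $\PP(X_e\ne X'_e)$, the alphabet being fixed. The \emph{type} of a word is the list of the numbers of occurrences of its letters.

\section{Existence of optimal maps}

\begin{theorem}\label{main}
Let $\mu,\nu$ be ergodic, let $\mu$ be free, and let $\Lambda\subset G$ be finite. Suppose that $\pi\in\Pi^G(\mu,\nu)$ is generated by a randomized map from $\mu$ to $\nu$.
\begin{enumerate}
\item[(a)] If $h(\mu)\ge h(\nu)$, there is $\pi'\in\Pi^G(\mu,\nu)$, generated by a factor map, with $\pi'_\Lambda=\pi_\Lambda$.
\item[(b)] If $h(\mu)=h(\nu)$, $\nu$ is free, and $\pi$ is also generated by a randomized map from $\nu$ to $\mu$, then this factor map can be chosen to be an isomorphism.
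\end{enumerate}
\end{theorem}

A factor map is a randomized map and does not increase entropy. So the theorem gives the following criterion.

\begin{corollary}
Let $n=2$ and let $\mu_1$ be free. Problem \ref{problem} has a Monge solution if and only if $h(\mu_1)\ge h(\mu_2)$ and some minimizer is generated by a randomized map from $\mu_1$ to $\mu_2$. If $\mu_2$ is also free, it has an invertible Monge solution if and only if $h(\mu_1)=h(\mu_2)$ and some minimizer is generated by randomized maps in both directions.
\end{corollary}

The proof uses three known theorems. A system is \emph{Bernoulli over} a factor $\cV$ if there is an i.i.d.\ process $D$, possibly constant, which is independent of $\cV$ and generates the system together with $\cV$. We call $D$ a complement of $\cV$.

\begin{theorem}[Thouvenot \cite{Th1}; for amenable groups, Danilenko and Park \cite{DP}]\label{thouvenot}
If an ergodic system is Bernoulli over a free factor $\cV$, then so is every factor containing $\cV$.
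\end{theorem}

\begin{theorem}[Austin \cite{Austin}; for amenable groups see Section 16 there]\label{austin}
Let $\cV$ be a free factor of an ergodic system and let $\delta>0$. Then the system is Bernoulli over some factor $\cV'\supset\cV$ with $h(\cV')\le h(\cV)+\delta$.
\end{theorem}

In both statements the complement can be taken finite-valued, by the isomorphism theorem \cite{OW}.

\begin{theorem}[\cite{ST} and \cite{CJKMST}, respectively]\label{tilings}
A free system has free factors of arbitrarily small entropy. For every $(F,\delta)$ it also has finitely many measurable sets $C_j$ and $(F,\delta)$-invariant sets $T_j\subset G$ such that the sets $tC_j$, $t\in T_j$, form a partition of the space.
\end{theorem}

The sets $T_jg$ with $g\omega\in C_j$ then form a random partition of $G$. We call it a \emph{tiling} with \emph{shapes} $T_j$. Since $G$ is infinite, the shapes can be taken arbitrarily large. Inside probabilities and expectations, $T$ will denote the tile containing $e$. For bounded $f$,
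\begin{equation}\label{average}
\E f=\E\,\frac1{|T|}\sum_{g\in T}f(g\omega),
\end{equation}
because both sides equal $\sum_j\int_{C_j}\sum_{t\in T_j}f(t\omega)\,d\PP$. Let $H_\cV$ denote entropy with respect to the conditional distribution given $\cV$. If the tiling is $\cV$-measurable, subadditivity over the tiles meeting a large set gives
\begin{equation}\label{tilebound}
h(X\mid\cV)\le\E\,\frac{H_\cV(X_T)}{|T|}.
\end{equation}

Suppose in addition that $D$ is a complement of $\cV$. A process $\hat X$ is \emph{tile-local} if on every tile $\hat X_T=\xi(D_T)$, where the map $\xi$ is $\cV$-measurable. \emph{Every process $X$ is arbitrarily close to a tile-local one, once the shapes are sufficiently invariant.} Indeed, approximate $X_e$ by a function of $\cV$ and $D_F$, with $F$ finite. Use this approximation at the sites $g$ for which $Fg$ lies in the tile of $g$, and a fixed letter elsewhere. By (\ref{average}) the second case has small probability.

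\subsection{Changing a plan without changing its local distribution}
All exact equalities in Theorem \ref{main} come from the next lemma.

\begin{lemma}\label{chain}
Let $X,Y$ be processes, and let $S_1,\dots,S_m$ be random sets that partition $G$ and are measurable with respect to a factor $\cZ$. For $1\le i<m$ let $\theta_i$ be an automorphism fixing
$$
\cV_i=\cZ\vee Y^{S_1\cup\dots\cup S_i}\vee X^{S_{i+1}\cup\dots\cup S_m}.
$$
Put $\omega_1=\omega$, $\omega_{i+1}=\theta_i\omega_i$ and $Y'(\omega)=Y(\omega_m)$. Then
\begin{equation}\label{agree}
(X_g,Y'_g)(\omega)=(X_g,Y_g)(\omega_i)\qquad\mbox{for } g\in S_i(\omega).
\end{equation}
The process $Y'$ has the law of $Y$, and $(X_e,Y'_e)$ has the law of $(X_e,Y_e)$.
\end{lemma}

\begin{proof}
The partition is the same at all the points $\omega_j$. The values of $X$ on $S_i$ are fixed by $\theta_1,\dots,\theta_{i-1}$, and the values of $Y$ on $S_i$ are fixed by $\theta_i,\dots,\theta_{m-1}$. This proves (\ref{agree}). Every $\omega_i$ has law $\PP$. Hence $Y'$ has the law of $Y$, and
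$$
\PP(e\in S_i,\,X_e=x,\,Y'_e=y)=\PP(e\in S_i,\,X_e=x,\,Y_e=y).
$$
It remains to sum over $i$.
\end{proof}

We shall choose $\theta_i$ so that the noise producing $Y$ on $S_{i+1}$ becomes close to a function of $X$ on $S_i$. This choice needs only approximate estimates, since errors in it do not affect the conclusion of the lemma.

\subsection{Three lemmas on almost independent processes}
Fix a strictly positive probability vector $p$ on a finite set $\mathsf B$. For a $\mathsf B$-valued process $K$ and a $\cV$-measurable random set $S$, define the \emph{deficiency}
$$
\df(K,S\mid\cV)=\E\big[-\log p(K_e)\,1_{e\in S}\big]-h(K^S\mid\cV).
$$
It measures how far $K$ is, on $S$, from being i.i.d.\ with law $p$ and independent of $\cV$. It is continuous in $K$ and increases with $\cV$. It is nonnegative, by Gibbs' inequality and $h(K^S\mid\cV)\le H(K^S_e\mid\cV)$. Nonnegativity for $S^c$ and subadditivity of entropy give
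\begin{equation}\label{restrict}
\df(K,S\mid\cV)\le\df(K,G\mid\cV).
\end{equation}

The first lemma supplies the automorphisms.

\begin{lemma}\label{matching}
Let a system be Bernoulli over a free factor $\cV$, and let $S$ be $\cV$-measurable. If $\df(K,S\mid\cV)$ and $\df(K',S\mid\cV)$ are at most $\delta>0$, then there is an automorphism $\theta$ fixing $\cV$ with
$$
\PP(e\in S,\ K'_e\circ\theta\ne K_e)\le3\sqrt\delta .
$$
\end{lemma}

\begin{proof}
Let $D$ be a complement of $\cV$. Choose a $\cV$-measurable tiling and tile-local processes $\hat K,\hat K'$ within distance $\sqrt\delta/4$ of $K,K'$, with deficiencies at most $2\delta$. Take the shapes so large that $D_T$ has at most $e^{\delta|T|}$ possible types.

Given $\cV$ and its type, the word $D_T$ is uniform on a type class $\mathcal C$. Write $\hat K_{T\cap S}=\xi(D_T)$ and $\hat K'_{T\cap S}=\xi'(D_T)$. Let $Q,Q'$ be the images of the uniform measure on $\mathcal C$ under $\xi,\xi'$. Conditioning on the type lowers the mean entropy by at most $\delta|T|$. So (\ref{average}) and (\ref{tilebound}) bound the Kullback--Leibler divergence:
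$$
\E\,\frac{\KL(Q\,\|\,p^{T\cap S})}{|T|}\le\df(\hat K,S\mid\cV)+\delta\le3\delta,
$$
and likewise for $Q'$. Let $d$ be the transport distance for the unnormalized Hamming metric. Marton's inequality \cite{Marton} states that $d(Q,p^J)^2\le |J|\,\KL(Q\,\|\,p^J)/2$. Therefore
$$
\E\,\frac{d(Q,Q')}{|T|}\le\sqrt{6\delta}.
$$

Lift an optimal coupling of $Q$ and $Q'$ to a coupling of two uniform measures on $\mathcal C$. By Birkhoff's theorem the lift is a mixture of permutations. Hence there is a permutation $\sigma$ of $\mathcal C$ for which the mean Hamming distance between $\xi$ and $\xi'\circ\sigma$ is at most $d(Q,Q')$. After translating the tile to its shape there are finitely many possibilities for $(T\cap S,\mathcal C,\xi,\xi')$. Fix one such $\sigma$ for each of them.

Let $\theta$ keep $\cV$ and replace $D_T$ by $\sigma(D_T)$ on every tile. It is invertible and commutes with $G$. It preserves the measure, because words of the same type are equally likely. By (\ref{average}) the probability in the statement is at most $\sqrt{6\delta}+\sqrt\delta/2\le3\sqrt\delta$.
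\end{proof}

The second lemma extracts from $X$ a substitute for the noise, nearly independent of $Y$. Its proof is the random binning argument of Slepian and Wolf \cite{SW}.

\begin{lemma}\label{key}
Let an ergodic system be generated by $X$ and $Y$, with $X$ free and $H(p)\le h(X\mid Y)$. For every $\delta>0$ there is a process $K$, with $K_e$ a local function of $X$, such that $\df(K,G\mid Y)\le\delta$.
\end{lemma}

\begin{proof}
Put $b=h(X\mid Y)$ and let $A$ be the alphabet of $X$. Take a small $\eta>0$; below $o(1)$ tends to zero with $\eta$. Choose a free factor $\cZ$ of $X$ with $h(\cZ)\le\eta$. Theorem \ref{austin} gives $\cV\supset Y\vee\cZ$ with a complement $D$ such that
$$
b-2\eta\le h(X\mid\cV)=H(D_e)\le b .
$$
Choose a $\cZ$-measurable tiling and a tile-local process $\hat X_T=\xi(D_T)$ within distance $\eta^2$ of $X$. Take the shapes so large that $|T|\ge1/\eta$, and that the values of $D_T$ of probability at least $e^{-(b+\eta)|T|}$ have total probability at least $1-\eta$. Let $L\subset A^T$ consist of the words within Hamming distance $\eta|T|$ of the $\xi$-images of these values. The list $L$ is $\cV$-measurable. By counting, and by (\ref{average}) and Markov's inequality,
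$$
\log|L|\le(b+o(1))|T|,\qquad\PP(X_T\notin L)\le2\eta .
$$

For each shape $T_j$ choose a map $\kappa:A^{T_j}\to\mathsf B^{T_j}$ at random, with independent values of law $p^{T_j}$. Put $K_T=\kappa(X_T)$ on every tile. For each choice of these maps, $K$ is a function of $X$, so
$$
\df(K,G\mid\cV)=\E[-\log p(K_e)]-h(X\mid\cV)+h(X\mid\cV\vee K).
$$
The first term has mean $H(p)$ over $\kappa$. To bound the last, let $M$ be the number of words $x\in L\setminus\{X_T\}$ with $\kappa(x)=K_T$. By (\ref{tilebound}),
$$
h(X\mid\cV\vee K)\le\E\,\frac{\log2+\log(1+M)}{|T|}+2\eta\log|A| .
$$
Given $\omega$ and $\kappa(X_T)=k$, the mean of $M$ over $\kappa$ is at most $|L|\,p^T(k)$. By Jensen's inequality the conditional mean of $\log(1+M)$ is at most
$$
\log 2+\big(\log|L|+\log p^T(k)\big)_+ .
$$
Here $k$ has law $p^T$, so $\log p^T(k)$ differs from $-H(p)|T|$ by $O(\sqrt{|T|})$ in mean. Since $b\ge H(p)$, the mean of $h(X\mid\cV\vee K)$ over $\kappa$ is at most $b-H(p)+o(1)$.

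Thus $\df(K,G\mid Y)\le\df(K,G\mid\cV)=o(1)$ for some $\kappa$. By continuity we can replace $K_e$ by a local function of $X$.
\end{proof}

The third lemma says that little information crosses a small boundary.

\begin{lemma}\label{splitting}
Let $K,X$ be processes, $\cV$ a factor and $\delta>0$. There are a finite $F\subset G$ and $\eta>0$ with the following property. If $S$ is a $\cV$-measurable random set and $\PP(F\mbox{ meets both }S\mbox{ and }S^c)\le\eta$, then
$$
h(K^S\mid\cV\vee X^{S^c})\ge h(K^S\mid\cV)-\delta .
$$
\end{lemma}

\begin{proof}
Let $\Xi=(K,X)$ have alphabet $A$. Choose $F$ with $H(\Xi_F\mid\cV)\le|F|(h(\Xi\mid\cV)+\delta/2)$, and $\eta$ with $\eta\log|A|\le\delta/2$. Every element of a finite set $J$ lies in exactly $|F|$ of the sets $Fg$, $g\in F^{-1}J$. Shearer's inequality, conditionally on $\cV$, gives
$$
H_\cV(\Xi_{J\cap S})+H_\cV(\Xi_{J\setminus S})\le\frac1{|F|}\sum_{g\in F^{-1}J}\big(H_\cV(\Xi_{Fg\cap S})+H_\cV(\Xi_{Fg\setminus S})\big).
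$$
A summand equals $H_\cV(\Xi_{Fg})$ if $Fg$ lies in $S$ or in $S^c$, and it is always at most $|F|\log|A|$. Take expectations, divide by $|J|$ and pass to the limit:
$$
h(\Xi^S\mid\cV)+h(\Xi^{S^c}\mid\cV)-h(\Xi\mid\cV)\le\delta .
$$
The left side is the rate of conditional mutual information between $\Xi^S$ and $\Xi^{S^c}$. It dominates the rate between $K^S$ and $X^{S^c}$, which is the difference to be estimated.
\end{proof}

\subsection{Proof of the theorem}

\begin{proposition}\label{step}
Let $X,Y$ be the coordinate processes of a plan $\pi$ that satisfies the hypotheses of Theorem \ref{main}(a), and let $\varepsilon>0$. There is an automorphism $\theta$ of this system such that, for $Y'=Y\circ\theta$, the pair $(X_e,Y'_e)$ has the law of $(X_e,Y_e)$, and $Y'_e$ equals a function of $X$ with probability at least $1-4\varepsilon$.
\end{proposition}

\begin{proof}
The system is a factor of the product of $\mu$ with a Bernoulli shift, so it is ergodic. By Theorem \ref{thouvenot}, $X$ has a complement $B$. Let $p$ be the law of $B_e$, restricted to its support. Then
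$$
H(p)=h(Y\mid X)\le h(X\mid Y),\qquad \df(B,G\mid X)=0 .
$$

\emph{Choice of parameters.} Choose a finite $F_0\ni e$ and a function $\varphi$ with
$$
\PP\big(Y_e\ne\varphi(X_{F_0},B_{F_0})\big)\le\varepsilon .
$$
Take an integer $m\ge1/\varepsilon$, and $\delta>0$ with $6m|F_0|\sqrt\delta\le\varepsilon$. Lemma \ref{key} gives $K$ with $\df(K,G\mid Y)\le\delta$, where $K_e$ is a function of $X_{F_1}$ for a finite $F_1$. Let $\cZ$ be a free factor of $X$ with $h(\cZ)\le\delta$. Choose $F\supset F_0\cup F_1$ and $\eta\le\varepsilon/(m|F_0|+1)$ that serve in Lemma \ref{splitting} for both triples $(K,X,Y\vee\cZ)$ and $(B,Y,X)$.

Take a $\cZ$-measurable tiling with $(F,\eta)$-invariant shapes. Divide each set $C_j$ into $m$ $\cZ$-measurable parts of equal measure, and colour the tiles accordingly. We obtain a $\cZ$-measurable partition $S_1,\dots,S_m$ of $G$ with
\begin{equation}\label{colours}
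\PP(e\in S_i)=1/m,\qquad\PP(F\mbox{ is not contained in one }S_i)\le\eta .
\end{equation}

\emph{Moving $K$ to the next colour.} In an ergodic system, two sets of equal measure are related by a piecewise translation. So for $i<m$ there is a $\cZ$-measurable $G$-valued function $t_i$ such that $\omega\mapsto t_i(\omega)\omega$ is a measure-preserving bijection from $\{e\in S_{i+1}\}$ onto $\{e\in S_i\}$. Define a process $K^{(i)}$ by
$$
K^{(i)}_e(\omega)=K_{t_i(\omega)}(\omega)\quad\mbox{if }e\in S_{i+1},
$$
and by a fixed letter otherwise. It is a function of $X$. Together with $\cZ$, the values of $K^{(i)}$ on $S_{i+1}$ generate the same factor as the values of $K$ on $S_i$, and they have the same one-site law.

\emph{The automorphisms.} Let $\cV_i$ be as in Lemma \ref{chain}. Note that
$$
\cV_i\subset Y\vee\cZ\vee X^{S_i^c},\qquad\cV_i\subset X\vee Y^{S_{i+1}^c}.
$$
Lemma \ref{splitting}, (\ref{restrict}) and (\ref{enlarge}) therefore give
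\begin{align*}
\df(K^{(i)},S_{i+1}\mid\cV_i)=\df(K,S_i\mid\cV_i)&\le\df(K,G\mid Y\vee\cZ)+\delta\le3\delta,\\
\df(B,S_{i+1}\mid\cV_i)&\le\df(B,G\mid X)+\delta=\delta .
\end{align*}
The factor $\cV_i$ is free, since it contains $\cZ$. By Theorem \ref{austin} and (\ref{enlarge}), the system is Bernoulli over a factor $\cV'_i\supset\cV_i$ relative to which both deficiencies are at most $4\delta$. Lemma \ref{matching} gives an automorphism $\theta_i$ fixing $\cV'_i$ with
\begin{equation}\label{matched}
\PP\big(e\in S_{i+1},\ B_e\circ\theta_i\ne K^{(i)}_e\big)\le6\sqrt\delta .
\end{equation}
Put $\theta=\theta_{m-1}\circ\dots\circ\theta_1$. The statement about $(X_e,Y'_e)$ follows from Lemma \ref{chain}, whose notation we keep.

\emph{Predicting $Y'$ from $X$.} The function $t_i$ has the same value at $\omega$ and $\omega_i$, and $X(\omega_i)=X(\omega)$ on $S_i$. Hence $K^{(i)}_e(\omega_i)=K^{(i)}_e(\omega)$ whenever $e\in S_{i+1}$ and $F_1t_i\subset S_i$. By the choice of $t_i$,
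$$
\PP(e\in S_{i+1},\,F_1t_i\not\subset S_i)=\PP(e\in S_i,\,F_1\not\subset S_i)\le\eta .
$$
Combining this with (\ref{matched}) at $\omega_i$ and using invariance, we get for every $g$
\begin{equation}\label{noise}
\PP\big(g\in S_{i+1},\ B_g(\omega_{i+1})\ne K^{(i)}_g(\omega)\big)\le6\sqrt\delta+\eta .
\end{equation}

On $\{e\in S_{i+1}\}$ predict $Y'_e$ by $\varphi(X_{F_0},K^{(i)}_{F_0})$, and on $\{e\in S_1\}$ by a fixed letter. The prediction is a function of $X$. By (\ref{agree}) it is correct unless one of the following happens.
\begin{itemize}
\item $F_0$ is not contained in one of $S_2,\dots,S_m$. This has probability at most $1/m+\eta$, by (\ref{colours}).
\item For some $i$ we have $e\in S_{i+1}$, and $Y_e\ne\varphi(X_{F_0},B_{F_0})$ at the point $\omega_{i+1}$. The total probability is at most $\varepsilon$, since $\omega\mapsto\omega_{i+1}$ preserves the measure and the partition.
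\item The event in (\ref{noise}) occurs for some $i<m$ and $g\in F_0$.
\end{itemize}
The sum of these probabilities is at most $1/m+\eta+\varepsilon+m|F_0|(6\sqrt\delta+\eta)\le4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first make two observations about Proposition \ref{step}. For a finite $\Lambda'\ni e$ it can be applied to the block processes $(X_{\Lambda'g})_g$ and $(Y_{\Lambda'g})_g$, which generate the same factors as $X$ and $Y$. Then the law of $(X,Y')$ agrees with $\pi$ on $\Lambda'$.

Also, the new plan inherits the randomized maps. If $\omega=(X,\Phi(X,U))$ has law $\pi$, then $Y(\theta\omega)$ is an equivariant function of $(X,U)$. If $\omega=(\Phi'(Y,U),Y)$ has law $\pi$, then the new plan is the law of $(X(\theta^{-1}\omega),Y(\omega))$, and its first component is an equivariant function of $(Y,U)$.

For (a), start with $\pi^0=\pi$ and $\Lambda_0=\Lambda\cup\{e\}$. Given $\pi^j$ and $\Lambda_j$, choose $\pi^{j+1}$ that agrees with $\pi^j$ on $\Lambda_j$ and under which $Y_e$ equals a function of $X$ with probability greater than $1-2^{-j}$. This function can be taken local. Let $\Lambda_{j+1}\supset\Lambda_j$ contain its window, and arrange that $\bigcup_j\Lambda_j=G$.

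The distributions $\pi^j_{\Lambda_j}$ are consistent, so they define a measure $\pi'$. It is the weak limit of the $\pi^j$, hence belongs to $\Pi^G(\mu,\nu)$, and $\pi'_\Lambda=\pi_\Lambda$. Each of the local predictions has the same error under $\pi'$ as under the plan for which it was chosen. So $Y_e$ is $\pi'$-almost surely a function of $X$. By invariance, $\pi'$ is generated by a factor map.

For (b), interchange the roles of $X$ and $Y$ at every second step. This is allowed by the second observation. Under the limit plan each process is a function of the other.
\end{proof}

\section{Entropy of optimal transport plans}

Every invariant plan satisfies $h(\pi)\ge h_*:=\max_kh(\mu_k)$. Equality means that all the fields have zero entropy relative to one of them. Local constraints never prevent equality.

\begin{theorem}\label{minimal}
Let $\pi\in\Pi^G(\mu_1,\dots,\mu_n)$ be ergodic and let $\Lambda\subset G$ be finite. There is an ergodic $\pi'\in\Pi^G(\mu_1,\dots,\mu_n)$ with $\pi'_\Lambda=\pi_\Lambda$ and $h(\pi')=h_*$.
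\end{theorem}

\begin{corollary}\label{minimal-cor}
If Problem \ref{problem} has an admissible plan, it has a minimizer of entropy $h_*$. In particular, a unique minimizer has entropy $h_*$.
\end{corollary}

\begin{proof}
Almost all ergodic components of a minimizer $\pi$ have the marginals $\mu_k$. The vector $\pi_\Lambda$ lies in a finite-dimensional space, so it is a finite convex combination of their $\Lambda$-distributions. Apply the theorem to each of these components and use that entropy is affine.
\end{proof}

We need two known facts. The first is the Shannon--McMillan theorem \cite{Kieffer}: for ergodic $\pi$, the quantity $-|F|^{-1}\log\pi_F(\omega_F)$ tends to $h(\pi)$ in probability. The second is the tiling theorem of Downarowicz, Huczek and Zhang \cite{DHZ}: $G$ can be partitioned into right translates of finitely many arbitrarily invariant shapes, and the partition can have zero entropy. This means that it shows only $e^{o(|J|)}$ different patterns on the translates $Jg$ of a set $J$.

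We also need two lemmas on finite sets. The first one gives a sparse set that large product-like sets cannot avoid. It is proved in the Appendix.

\begin{lemma}\label{intersection}
Let $s\ge1$ and $0<\rho\le1/2$. Call a product $E=E_1\times\dots\times E_s$ of nonempty finite sets \emph{marked} if each $E_k$ carries a map $q_k$ with at most $\rho^{2^{s+1}}|E_k|$ values. To every marked product one can assign a subset $\Gamma\subset E$, $|\Gamma|\le3\rho|E|$, so that the following holds.

Let $E^1,\dots,E^r$ be marked products and let $\cB_1,\dots,\cB_s\subset E^1\times\dots\times E^r$. Suppose that membership of $(w^1,\dots,w^r)$ in $\cB_k$ depends on the components $w^j_k$, $j\le r$, only through $q_k^j(w^j_k)$. If $\bigcap_k\cB_k$ has density greater than $(16\rho)^{r/2}$, then it contains a point with $w^j\in\Gamma^j$ for at least $r/2$ indices $j$.
\end{lemma}

The second one is a consequence of Kantorovich duality. Given maps $u_1,\dots,u_s$ on a finite probability space, a \emph{box} is a set $\bigcap_k\{u_k\in U_k\}$.

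\begin{lemma}\label{duality}
For $0<\tau<1$ there is $\beta=\beta(\tau,s)>0$ with the following property. If a set $\cM$ meets every box of probability at least $\beta$, then there is a probability measure on $\cM$ under which the law of each $u_k$ is within $\tau$, in total variation, of its original law.
\end{lemma}

\begin{proof}
Consider measures on $\cM$ whose images under the $u_k$ are dominated by the original laws. It suffices to find one of mass at least $1-\tau$. By linear programming duality, the largest mass is the minimum of $\E\sum_kf_k(u_k)$ over functions $0\le f_k\le1$ with $\sum_kf_k(u_k)\ge1$ on $\cM$.

Suppose the minimum is less than $1-\tau$. By Markov's inequality, $\sum_kf_k(u_k)\le1-\tau/2$ with probability at least $\tau/2$. Round each $f_k$ up to a multiple of $\tau/(4s)$. The joint level sets of the rounded functions are boxes, and there are at most $(4s/\tau+2)^s$ of them. One of them has probability at least $\beta=(\tau/2)(4s/\tau+2)^{-s}$ and satisfies $\sum_kf_k(u_k)<1$ throughout. It misses $\cM$, a contradiction.
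\end{proof}

\begin{proposition}\label{decrement}
There is $a=a(n)>0$ such that for every ergodic $\pi\in\Pi^G(\mu_1,\dots,\mu_n)$ there is an ergodic plan $\pi'$ with the same marginals and the same one-site law, and with
$$
h(\pi')-h_*\le(1-a)(h(\pi)-h_*).
$$
\end{proposition}

\begin{proof}
Put $A=\prod_kA_k$, $h=h(\pi)$, $\Delta=h-h_*$, $s=n+1$ and $a=1/(24s\,2^{s+2})$. We may assume $\Delta>0$. Let $\varepsilon>0$ be small compared with $\Delta$. The constants in $O(\varepsilon)$ depend only on $n$ and $|A|$.

\emph{Typical words.} For a word $w\in A^I$ let $q_k(w)\in A_k^I$, $k\le n$, be its $k$-th projection, and let $q_s(w)$ be its type. Let $E_I$ be the set of words with
$$
e^{-(h+\varepsilon)|I|}\le\pi_I(w)\le e^{-(h-\varepsilon)|I|},\qquad(\mu_k)_I(q_k(w))\ge e^{-(h_*+\varepsilon)|I|}\quad(k\le n).
$$
If $I$ is sufficiently invariant, then $\pi_I(E_I)\ge1-\varepsilon^2$. In that case $\frac12e^{(h-\varepsilon)|I|}\le|E_I|\le e^{(h+\varepsilon)|I|}$. Moreover, each of $q_1,\dots,q_s$ takes at most $e^{(h_*+\varepsilon)|I|}\le e^{-\Delta|I|/2}|E_I|$ values on $E_I$.

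\emph{Cells.} Tile $G$ by shapes having this degree of invariance. Disjoint unions of tiles have it too. Let $N$ be a large integer exceeding the sizes of the tiles. Take a second tiling, of zero entropy, with much more invariant shapes. Inside each of its shapes, merge tiles of the first tiling into \emph{segments} of size between $N$ and $2N$, and group the segments into \emph{cells} $C=I_1\cup\dots\cup I_s$. This can be done leaving at most an $\varepsilon$-fraction of the shape unused. Copy the cells to all tiles of the second tiling by translation.

Put $\rho=\exp(-\Delta N/2^{s+2})$; for large $N$ we have $\rho\le1/256$. Then $E_C=\prod_kE_{I_k}$, with $q_k$ on the $k$-th factor, is a marked product. Let $\Gamma_C\subset E_C$ be given by Lemma \ref{intersection}, the same for all copies of a cell.

Let $F$ be a very invariant finite set, and let $R$ be the number of cells contained in it. For $\omega\in A^F$ call such a cell \emph{good} if $\omega_C\in E_C$. The \emph{record} of $\omega$ consists of the list of good cells, the types of their segments, and all letters outside the good cells. Call $\omega$ \emph{regular} if it has $r\ge(1-\varepsilon)R$ good cells. By Markov's inequality the irregular words have $\pi_F$-measure at most $s\varepsilon$. For a regular word $r\ge|F|/(3sN)$, so
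\begin{equation}\label{gain}
(16\rho)^{r/2}\le\rho^{r/4}\le e^{-2a\Delta|F|}.
\end{equation}
Let $\cM_F$ consist of the irregular words, together with the regular words for which $\omega_C\in\Gamma_C$ in at least half of the good cells.

\emph{Large boxes meet $\cM_F$.} Consider boxes with respect to the $n$ projections and the record. Fix $\beta>0$, and let $\cB$ be a box with $\pi_F(\cB)\ge\beta$. If it contains an irregular word, it meets $\cM_F$. Suppose it does not. For sufficiently invariant $F$, the Shannon--McMillan theorem gives $|\cB|\ge e^{(h-\varepsilon)|F|}$. The number of records of regular words is at most
$$
2^R(2N+1)^{sR|A|}|A|^{4\varepsilon|F|}\le e^{O(\varepsilon)|F|},
$$
because $R\le|F|/(sN)$ and $N$ is large. So at least $e^{(h-O(\varepsilon))|F|}$ words of $\cB$ share one record.

These words form a subset of density at least $e^{-O(\varepsilon)|F|}$ in the product of the $E_C$ over the good cells. The subset is defined by $s$ conditions, one on each projection and one on the types. For small $\varepsilon$, Lemma \ref{intersection} and (\ref{gain}) show that it meets $\cM_F$.

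\emph{The new plan.} Since $\beta$ was arbitrary, Lemma \ref{duality} gives probability measures $\gamma_F$ on $\cM_F$ with the following property: the laws of each projection, and of the record, under $\gamma_F$ and under $\pi_F$ are at total variation distance tending to zero. Extend words by a fixed letter outside $F$. Let $\bar\pi$ be a weak limit point of the measures $|F|^{-1}\sum_{g\in F}g_\#\gamma_F$. Then $\bar\pi\in\Pi^G(\mu_1,\dots,\mu_n)$.

The record determines the letter frequencies on any translate $Jg\subset F$ up to an error that tends to zero, uniformly, as $J$ becomes invariant. Hence the mean distance between the frequencies on $J$ and $\pi_{\{e\}}$ tends to zero under $\bar\pi$, as it does under $\pi$. By the mean ergodic theorem, almost every ergodic component of $\bar\pi$ has one-site law $\pi_{\{e\}}$. Almost every component also has the marginals $\mu_k$, since these are ergodic.

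\emph{Its entropy.} For a word $w$ on a cell $C$ put
$$
\ell_C(w)=\log3+\begin{cases}(h+\varepsilon)|C|+\log(3\rho),&w\in\Gamma_C,\\(h+\varepsilon)|C|,&w\in E_C\setminus\Gamma_C,\\|C|\log|A|,&w\notin E_C.\end{cases}
$$
Then $\sum_we^{-\ell_C(w)}\le1$. So $\ell_C\ge0$, and the entropy of any random word on $C$ is at most the mean of $\ell_C$. Regularity is determined by the record, so irregular words have $\gamma_F$-measure at most $s\varepsilon+o(1)$. Using (\ref{gain}) for the regular ones, we obtain
$$
\int\sum_{C\subset F}\ell_C(\omega_C)\,d\gamma_F\le(h-2a\Delta+O(\varepsilon))|F| .
$$

Now fix $J$, let $g$ be uniform in $F$, and let $\omega$ have law $\gamma_F$. Describe $(g\omega)_J$ by the pattern of the second tiling on $Jg$, the words on the cells of the tiles contained in $Jg$, and the remaining letters. The pattern has entropy $o(|J|)$, and there are at most $(\varepsilon+o(1))|J|$ remaining letters. A given cell lies in $Jg$ for at most $|J|$ values of $g$. Passing to the limit in $F$ and then in $J$ gives
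$$
h(\bar\pi)\le h-2a\Delta+O(\varepsilon)<h-a\Delta .
$$
Entropy is the average of the entropies of the ergodic components, so one of them can be taken as $\pi'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimal}]
Apply Proposition \ref{decrement} repeatedly to block processes. We obtain ergodic plans $\pi^1=\pi,\pi^2,\dots$ with $h(\pi^j)\to h_*$, such that $\pi^{j+1}$ agrees with $\pi^j$ on a finite window $\Lambda_j\supset\Lambda$. Each window may be chosen after $\pi^j$. Let the windows increase to $G$ and satisfy two conditions:
\begin{itemize}
\item $H(\pi^j_{\Lambda_j})\le(h(\pi^j)+1/j)|\Lambda_j|$;
\item each of the first $j$ cylinder indicators has an average of translates that depends only on $\Lambda_j$ and is within $1/j$ of a constant in $L^1(\pi^j)$.
\end{itemize}
The limit plan $\pi'$ agrees with $\pi^j$ on $\Lambda_j$. The first condition and (\ref{entropy}) give $h(\pi')\le h_*$. The second shows that the conditional expectation of every cylinder indicator on the invariant sets is constant. So $\pi'$ is ergodic.
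\end{proof}

\begin{remark}
We do not know whether Theorem \ref{main} extends to several targets, each of entropy at most that of the source. Lemma \ref{chain} is specific to two marginals.
\end{remark}

\section{Monotone Monge problem}

Let the alphabets be subsets of $\mathbb R$. A plan is \emph{monotone} if $Y_e\le X_e$ almost surely. Such a plan is optimal for the cost $|x_e-y_e|$, because its cost equals the difference of the means. Monotonicity depends only on the one-site law, so Theorem \ref{main} preserves it.

\begin{corollary}
Let $\mu$ be any free ergodic measure, and let $\nu$ be obtained by applying one Markov kernel independently at every site. A factor map from $\mu$ to $\nu$ with the same one-site joint law exists if and only if $h(\mu)\ge h(\nu)$.
\end{corollary}

\begin{proof}
The kernel can be realized by a random function between the two alphabets. Independent copies of this function form the noise $U$. Apply Theorem \ref{main}(a).
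\end{proof}

For example, the law of the independent thinning of a free ergodic random subset of $\Z^d$ can be produced by deleting points deterministically and equivariantly, exactly when thinning does not increase entropy. If $\mu$ is a product measure, the plan is generated by randomized maps in both directions. This special case answers Question 1 of \cite{Soo}.

\begin{corollary}
Let $\mu,\nu$ be stationary Markov chains on $\{1,\dots,N\}$, $N\ge2$, with strictly positive transition matrices $P,Q$. Suppose that $P(x,\cdot)$ stochastically dominates $Q(y,\cdot)$ whenever $x\ge y$. There is a monotone factor map from $\mu$ to $\nu$ if and only if $h(\mu)\ge h(\nu)$, and a monotone isomorphism if and only if $h(\mu)=h(\nu)$.
\end{corollary}

\begin{proof}
Drive both chains by the same uniform variables, $X_t=f(X_{t-1},V_t)$ and $Y_t=f'(Y_{t-1},V_t)$, where $f,f'$ are the quantile functions. Only the position of $V_t$ among finitely many thresholds matters, so $V$ may be taken finite-valued. A small value of $V_t$ sends both chains to the state $1$. Hence the stationary solution is a function of $V$, and it is monotone.

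Given $X$, the variables $V_t$ are independent, with laws determined by $(X_{t-1},X_t)$. So $V$, and with it $Y$, is obtained from $X$ by a randomized map. The same is true with the chains interchanged, and Theorem \ref{main} applies.
\end{proof}

In the next example the global spin flip is an isomorphism, but it is not monotone.

\begin{corollary}
Let $\mu^+$ and $\mu^-$ be the plus and minus states of the nearest-neighbour ferromagnetic Ising model on $\Z^d$, in zero field and at any positive temperature. There is a translation-equivariant isomorphism $\Psi$ from $\mu^+$ to $\mu^-$ such that almost surely $\Psi(\sigma)_g\le\sigma_g$ for all $g$. It attains the distance $\bar d(\mu^+,\mu^-)$.
\end{corollary}

\begin{proof}
Both states are ergodic and free, and they have the same entropy. We use the Edwards--Sokal coupling (see \cite[Chapter 4]{Grimmett}). Sample the wired random-cluster measure and give independent fair signs to the finite clusters. Giving the sign $+$ to the infinite clusters produces $X$ with law $\mu^+$. Giving them the sign $-$ produces $Y\le X$ with law $\mu^-$.

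Conditionally on $X$, the edges joining equal spins are open independently with a fixed probability, and the other edges are closed. Then $Y$ is obtained by flipping the infinite clusters. This is a randomized map from $\mu^+$ to $\mu^-$, and the same description holds in the other direction. Apply Theorem \ref{main}(b).
\end{proof}

\section{Problems without Monge solutions}

The first example shows that the entropy inequality alone does not give a Monge solution. Thus zero relative entropy in Corollary \ref{minimal-cor} cannot be improved to a map.

\begin{example}
Let $G=\Z$ and let $\mu=\nu$ be the law of independent fair bits. With addition modulo $2$, let $c$ be the indicator of
$$
y_0+y_1\ne x_0+x_1+x_2 .
$$
The minimal cost is zero: take independent fair bits $\zeta_t$ and put $X_t=\zeta_t+\zeta_{t+1}$, $Y_t=\zeta_t+\zeta_{t+1}+\zeta_{t+2}$. Under every plan of zero cost,
$$
Y_0+Y_{2N}=\sum_{t=0}^{2N-1}(X_t+X_{t+1}+X_{t+2}),
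$$
and $X_N$ has coefficient $1$ on the right for $N\ge2$. Suppose $Y=\Phi(X,U)$, and approximate $Y_0$ by a local function of $(X,U)$. For large $N$ the left side then equals, with probability at least $3/4$, a function of $(X,U)$ not involving $X_N$. The right side equals any such function with probability $1/2$, a contradiction. The identity $X_0+X_{3N}=\sum_{j=0}^{N-1}(Y_{3j}+Y_{3j+2})$ excludes maps in the other direction in the same way.
\end{example}

The second example shows that Corollary \ref{minimal-cor} fails for Lipschitz costs of infinite range.

\begin{example}
By \cite{Gril} there is a uniquely ergodic subshift $\Sigma\subset(\{0,1\}^2)^\Z$ whose invariant measure $\pi$ has entropy greater than $\log2$. Let $\mu,\nu$ be the marginals of $\pi$, and let $c$ be the distance to $\Sigma$. A plan of zero cost is concentrated on $\Sigma$, so $\pi$ is the only optimal plan. Its entropy exceeds $\log2\ge\max(h(\mu),h(\nu))$.
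\end{example}

\section*{Appendix}

\textbf{Proof of Lemma \ref{intersection}.} The first two steps use the box norm of Babai, Nisan and Szegedy \cite{BNS} and its multiplicativity, as in Viola and Wigderson \cite{VW}.

\emph{Choice of $\Gamma$.} For a marked product, choose independently for each $k$ a pair $(w_{k,0},w_{k,1})$ of uniform elements of $E_k$ that have the same value of $q_k$ and are conditionally independent given this value. The two elements coincide with probability $|q_k(E_k)|/|E_k|\le\rho^{2^{s+1}}$. For $f:E\to\mathbb R$ put
$$
\mathcal N(f)=\E\prod_{\sigma\in\{0,1\}^s}f(w_{1,\sigma_1},\dots,w_{s,\sigma_s}).
$$
This is the mean of a square, so it is nonnegative.

Include each point of $E$ in $\Gamma$ independently with probability $\rho$, and let $f=1_\Gamma/\rho-1$. The values of $f$ are independent, centred and bounded by $1/\rho$. If no pair coincides, the $2^s$ arguments of $f$ are distinct and the product has mean zero over $\Gamma$. So the mean of $\mathcal N(f)$ is at most $s\rho^{2^s}$. By Markov's inequality we can fix $\Gamma$ with
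$$
|\Gamma|\le3\rho|E|,\qquad\mathcal N(f)\le3s\rho^{2^s}\le(2\rho)^{2^s}.
$$

\emph{Correlations.} Let $f_j$ be the function chosen for $E^j$, let $\cB=\bigcap_k\cB_k$, and let $(w^1,\dots,w^r)$ be uniform. Fix a nonempty $J\subset\{1,\dots,r\}$. Condition on $w^j$ for $j\notin J$, and on all the values $q^j_k(w^j_k)$ for $j\in J$. The vectors $v_k=(w^j_k)_{j\in J}$, $k\le s$, are then independent, and $1_{\cB_k}$ does not depend on $v_k$.

Apply the Cauchy--Schwarz inequality $s$ times. The $k$-th application duplicates $v_k$ and removes all copies of $1_{\cB_k}$. Then average over the conditioning, using Jensen's inequality. Since different indices $j$ are independent, we obtain
$$
\Big|\E\,1_\cB\prod_{j\in J}f_j(w^j)\Big|\le\prod_{j\in J}\mathcal N(f_j)^{1/2^s}\le(2\rho)^{|J|}.
$$

\emph{Counting zeros.} Consider the polynomial
$$
u(z)=\E\,1_\cB\prod_{j=1}^r\big(1+zf_j(w^j)\big),\qquad z\in\mathbb C .
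$$
Its value at $0$ is the density of $\cB$. Expanding the product gives $|u(z)|\le(1+2\rho|z|)^r$.

Suppose that every point of $\cB$ has $w^j\in\Gamma^j$ for fewer than $r/2$ indices. Each of the other indices contributes the factor $1-z$. Hence $u(z)=(1-z)^{\lceil r/2\rceil}v(z)$ for a polynomial $v$. On the circle $|z|=1+1/\rho$ we have $|u|\le4^r$ and $|1-z|\ge1/\rho$. By the maximum principle,
$$
u(0)=v(0)\le4^r\rho^{r/2}=(16\rho)^{r/2}.
$$
This contradicts the assumption on the density of $\cB$. \qed

\end{document}
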